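\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gfr}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\conv}{conv}

\title{On Consensusability of Single-Input Linear Interconnected
Multi-Agent Systems with Non-Commuting Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear interconnected multi-agent system (LIMAS), agents interact
through a physical graph as well as a communication graph. The
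consensusability conditions of Turan, Xu, and Ferrari-Trecate for
non-scalar agents require the two Laplacians to commute. We remove this
requirement for identical discrete-time single-input agents on fixed
undirected graphs. A static gain is shown to achieve consensus on all
pairs of graphs, of any size, with Laplacian eigenvalues in two prescribed
compact sets if and only if it simultaneously stabilizes an explicit
family of polynomial segments. Tailoring the gain to the graphs does not
improve the worst-case convergence factor. Two sufficient tests in the form
of linear programs follow. When the physical coupling matrix is proportional
to the state matrix, we also obtain a closed-form sufficient condition. It
is less restrictive than the known one even for commuting Laplacians and,
for every agent order, it is the best possible in terms of the two sets of
eigenvalues and the Mahler measure. An example shows that relabeling the
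communication graph can destroy consensusability.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multi-agent system is consensusable if some protocol in a given class
makes the differences between the agent states vanish. For linear agents
that interact only by communicating, this property was studied
in~\cite{ma,you}. In particular, You and Xie~\cite{you} consider
controllable discrete-time single-input agents without stable modes. They
prove that a suitable static gain exists exactly when the product of the
moduli of the eigenvalues is below $(\gamma_c+1)/(\gamma_c-1)$, where
$\gamma_c$ is the eigenratio of the communication Laplacian.

In microgrids and similar applications, the agents are also coupled
physically. Turan, Xu, and Ferrari-Trecate~\cite{turanifac,turan} relate the
consensusability of such LIMASs to the eigenvalues of the physical and
communication Laplacians. For agents of arbitrary order they give two
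sufficient conditions: a linear program (LP)
\cite[Thm.~1 and Cor.~1]{turan} and, when the coupling matrix is a multiple
of the state matrix, an algebraic inequality~\cite[Thm.~3]{turan}. Both
assume that the Laplacians commute, so that the network splits into
independent modes. Removing this assumption is left open in~\cite{turan},
where it is also noted that the algebraic inequality does not recover the
bound of~\cite{you}.

Several other lines of work bear on this question. Linear matrix
inequalities give sufficient conditions for distributed synthesis in
interconnected systems~\cite{massioni,eichler}, also when plant and
controller have different topologies~\cite{sturz}. For multilayer networks
with non-commuting Laplacians, synchronization has been analyzed through
coupled variational equations~\cite{delgenio} and their mean-field
approximation~\cite{meanfield}. Closest in method are the scalable
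Nyquist-type criteria of~\cite{lestas,jonsson}, which certify stability of
heterogeneous networks from the frequency responses of the components and
limited information on the interconnection, such as its spectrum.
In~\cite{kao}, an eigenvalue criterion is shown to be necessary as well for a
class of networks whose components are uncertain and satisfy an integral
quadratic constraint. Here, instead, the agents are known exactly, and the
unknown is the relative position of the eigenvectors of two Laplacians. We
are not aware of an exact condition for this problem.

We keep the model and the protocol of~\cite{turan}, that is, identical
single-input agents, fixed undirected graphs, and a common static gain.
There are three contributions.
First, we prove that, for given spectra, the worst interaction between two
non-commuting couplings involves only two modes
(Theorem~\ref{thm:edge}). This gives a necessary and sufficient condition
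for one gain to achieve consensus on all graph pairs with eigenvalues in
prescribed sets. It also gives the exact worst-case convergence factor when
the gain may depend on the pair (Theorem~\ref{thm:exact}). The agent matrices
are arbitrary in both results.
Second, we extend the LP of~\cite{turan} to arbitrary pairs of graphs
(Corollary~\ref{cor:lp}).
Third, for proportional coupling, we replace the inequality
of~\cite[Thm.~3]{turan} with a weaker one that needs no commutativity and
recovers the bound of~\cite{you} (Theorem~\ref{thm:suff}). No better
condition can be stated in terms of the same data
(Theorem~\ref{thm:sharp}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:simult}
contains the reduction to two modes. The consensusability conditions are
derived in Section~\ref{sec:cons} and illustrated in
Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes.

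\subsection{Notation}

We write $\spec(\cdot)$ for the set of eigenvalues of a matrix,
$\|\cdot\|$ for the spectral norm, $\adj$ for the adjugate, ${}^*$ for the
conjugate transpose, and $\conv$ for the convex hull. The symbol
$\rho(\cdot)$ stands for the spectral radius of a matrix or the largest root
modulus of a polynomial. Either object is Schur if $\rho<1$. For a polynomial
$f$, $\|f\|_1$ is the sum of the moduli of its coefficients. The Mahler
measure of a matrix $F$ with eigenvalues $z_1,\dots,z_n$ is
$\Mcal(F)=\prod_j\max\{1,|z_j|\}$. The standard basis vectors are $e_j$, the
all-ones vector of $\RR^N$ is $\one_N$, and $\Pi_N=I-\one_N\one_N^\top/N$.

\subsection{Preliminaries on algebraic graph theory}

Graphs are undirected, have positive edge weights, and have $N\ge2$ nodes. A
real matrix $\Lcal$ is the Laplacian of such a graph exactly when it is
symmetric, its off-diagonal entries are nonpositive, and $\Lcal\one_N=0$. The
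reduced Laplacian $\tilde\Lcal$ is the restriction of $\Lcal$ to the
zero-mean vectors, written in an orthonormal basis. It is positive
semidefinite, and it is positive definite exactly when the graph is
connected. Two Laplacians on the same nodes are always reduced in the same
basis.

\section{Problem Formulation}\label{sec:problem}

Let $a_{ij}$ and $b_{ij}$ be the weights of a physical graph and of a
connected communication graph, with Laplacians $\Lcal_p$ and $\Lcal_c$. The
physical graph may be disconnected. The LIMAS of~\cite{turan} is
\begin{equation}\label{eq:limas}
x_i^+=Ax_i+A_p\sum_j a_{ij}(x_j-x_i)+Bu_i,\qquad
u_i=K\sum_j b_{ij}(x_i-x_j),\qquad i=1,\dots,N,
\end{equation}
with $A,A_p\in\RR^{n\times n}$, $B\in\RR^{n\times1}$, and
$K\in\RR^{1\times n}$. The gain $K$ \emph{achieves consensus} if
$x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. The LIMAS is
\emph{consensusable} if such a gain exists.

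For real symmetric matrices $X,Y$ of equal size, define
\[
M_K(X,Y)=I\otimes A-X\otimes A_p+Y\otimes BK .
\]
The deviation from the average state evolves with the matrix
$M_K(\tilde\Lcal_p,\tilde\Lcal_c)$. Hence $K$ achieves consensus if and only
if this matrix is Schur. We call its spectral radius the
\emph{convergence factor}.

Fix nonempty compact sets $\Lambda_p\subset[0,\infty)$ and
$\Lambda_c\subset(0,\infty)$, and put $s_-=\min\Lambda_p$,
$c_-=\min\Lambda_c$, $c_+=\max\Lambda_c$. These sets may be the spectra of a
given network, or intervals known to contain them. Let $\Gfr$ be the class of
all pairs $(\Lcal_p,\Lcal_c)$, on any number of nodes, with
\[
\spec\tilde\Lcal_p\subseteq\Lambda_p,\qquad
\spec\tilde\Lcal_c\subseteq\Lambda_c .
\]

\noindent\textbf{Problem 1}: \emph{Without assuming
$\Lcal_p\Lcal_c=\Lcal_c\Lcal_p$, determine when the data
$A,A_p,B,\Lambda_p,\Lambda_c$ guarantee consensusability, and characterize
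the gains that achieve consensus throughout $\Gfr$.}

\section{A Simultaneous Stabilization Test Based on Pairs of Modes}
\label{sec:simult}

For $s,c\in\RR$, introduce the polynomials
\[
d_s(z)=\det(zI-A+sA_p),\qquad q_s(z)=K\adj(zI-A+sA_p)B,\qquad
\chi_{s,c}=d_s-c\,q_s .
\]
Then $\chi_{s,c}$ is the characteristic polynomial of the mode
$A-sA_p+cBK$. The polynomial $q_s$ has degree less than $n$ and is linear in
$K$. To a tuple $\tau=(s,s',c,c',w)$ with $w\in[0,1]$ we associate the monic
polynomial of degree $2n$
\begin{equation}\label{eq:psi}
\psi_\tau=w\,\chi_{s,c}\,\chi_{s',c'}+(1-w)\,\chi_{s,c'}\,\chi_{s',c}.
\end{equation}
As $w$ varies, $\psi_\tau$ moves between the two ways of matching $s,s'$
with $c,c'$.

\begin{lemma}\label{lem:det}
Let $X=\diag(s_1,\dots,s_m)$, $D=\diag(d_{s_i})$, and $Q=\diag(q_{s_i})$.
Then
\begin{equation}\label{eq:det}
\det\big(zI-M_K(X,Y)\big)=\det\big(D(z)-YQ(z)\big).
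\end{equation}
In particular, this determinant equals $\psi_\tau(z)$ if
\begin{equation}\label{eq:block}
X=\diag(s,s'),\qquad Y=c'I-(c'-c)\hat u\hat u^\top,\qquad
\hat u\in\RR^2,\quad \hat u_1^2=w,\quad \hat u_2^2=1-w .
\end{equation}
\end{lemma}

\begin{proof}
We have $M_K(X,Y)=\diag(A-s_iA_p)+(I\otimes B)Y(I\otimes K)$. For large
$|z|$, the identity $\det(I-UV)=\det(I-VU)$ turns the left side
of~\eqref{eq:det} into $\det(I-YQD^{-1})\det D$. Both sides
of~\eqref{eq:det} are polynomials, so they agree for all $z$.
Under~\eqref{eq:block}, $D-YQ$ is a rank-one update of
$\diag(\chi_{s,c'},\chi_{s',c'})$, with determinant
\[
\chi_{s,c'}\chi_{s',c'}+w(c'-c)q_s\chi_{s',c'}+(1-w)(c'-c)q_{s'}\chi_{s,c'} .
\]
Substituting $(c'-c)q_s=\chi_{s,c}-\chi_{s,c'}$, and likewise for $s'$,
gives~\eqref{eq:psi}.
\end{proof}

Two points $c\le c'$ of $\Lambda_c$ are called \emph{adjacent} if
$\Lambda_c\cap(c,c')=\emptyset$ or if $c=c_-$ and $c'=c_+$. The case $c=c'$ is
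included. The \emph{test polynomials} are the $\psi_\tau$ with $s\le s'$ in
$\Lambda_p$, $c\le c'$ adjacent, and $w\in[0,1]$. These tuples form a compact
set, so we may define
\[
\varrho(K)=\max\{\rho(\psi_\tau):\ \psi_\tau\text{ is a test polynomial}\}.
\]

The next theorem shows that no pair $(X,Y)$, however large, is worse than
the $2\times2$ pairs~\eqref{eq:block}. Its proof combines two classical ideas.
Step~1 adapts Wielandt's description of the eigenvalues of a sum of normal
matrices by separating circles~\cite{wielandt}. Steps~2 and~3 form a
first-contact argument in the spirit of the edge theorem~\cite{bartlett}.

\begin{theorem}[Two-Mode Reduction]\label{thm:edge}
Let $X,Y$ be real symmetric matrices of equal size with
$\spec X\subseteq\Lambda_p$ and $\spec Y\subseteq\Lambda_c$. Then, for every
$K$,
\begin{equation}\label{eq:edge}
\rho\big(M_K(X,Y)\big)\le\varrho(K).
\end{equation}
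If $\spec X=\Lambda_p$ and $\spec Y=\Lambda_c$, then
$\max_O\rho\big(M_K(X,OYO^\top)\big)=\varrho(K)$, where $O$ ranges over the
orthogonal matrices.
\end{theorem}

\begin{proof}
After an orthogonal change of basis, $X=\diag(s_i)$. Each $\chi_{s,c}^2$ with
$s\in\Lambda_p$ and $c\in\Lambda_c$ is a test polynomial. Therefore
\begin{equation}\label{eq:nonzero}
\chi_{s,c}(z)\ne0\qquad\text{for } |z|>\varrho(K),\ s\in\Lambda_p,\
c\in\Lambda_c .
\end{equation}
For such $z$, the vector $\xi_s(z)=(d_s(z),q_s(z))^\top$ is thus nonzero and
is not parallel to any $\zeta_c=(c,1)^\top$, $c\in\Lambda_c$.

The Hermitian $2\times2$ matrices of trace one form a three-dimensional real
affine space, which we equip with the Frobenius norm. For
$\xi\in\CC^2\setminus\{0\}$, the projector $\pi(\xi)=\xi\xi^*/(\xi^*\xi)$
lies on the sphere $\mathbb S$ with center $I/2$ and radius $1/\sqrt2$. The
real matrices form a plane $\mathbb P_0$. The map $c\mapsto\pi(\zeta_c)$,
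extended by $\infty\mapsto e_1e_1^\top$, is a homeomorphism from
$\RR\cup\{\infty\}$ onto the circle $\mathbb S\cap\mathbb P_0$. Define the
compact convex sets
\[
\Pcal(z)=\conv\{\pi(\xi_s(z)):s\in\Lambda_p\},\qquad
\Ccal=\conv\{\pi(\zeta_c):c\in\Lambda_c\}.
\]
For $|z|>\varrho(K)$, the set $\Pcal(z)$ depends continuously on $z$ in the
Hausdorff metric. Suppose, for a contradiction, that $M_K(X,Y)$ has an
eigenvalue $z_1$ with $|z_1|>\varrho(K)$.

\emph{Step 1: $\Pcal(z_1)$ meets $\Ccal$.}
By Lemma~\ref{lem:det}, there is $v\neq0$ with $D(z_1)v=YQ(z_1)v$. Put
$y=Q(z_1)v$ and
\[
V=[\,D(z_1)v\quad Q(z_1)v\,]=[\,Yy\quad y\,].
\]
Write $Y=U\diag(c_j)U^\top$ with $U$ orthogonal, and let $\hat y=U^\top y$.
The rows of $V$ are $v_i\,\xi_{s_i}(z_1)^\top$, and those of $U^\top V$ are
$\hat y_j\zeta_{c_j}^\top$. Hence
\[
V^\top\overline V=\sum_i|v_i|^2\,\xi_{s_i}(z_1)\xi_{s_i}(z_1)^*
=\sum_j|\hat y_j|^2\,\zeta_{c_j}\zeta_{c_j}^\top .
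\]
The first sum has positive trace. Dividing by it gives a point of
$\Pcal(z_1)\cap\Ccal$.

\emph{Step 2: first contact.}
As $|z|\to\infty$, $q_s(z)/d_s(z)\to0$ uniformly in $s\in\Lambda_p$. So
$\Pcal(z)$ shrinks to $e_1e_1^\top$. This point is not in $\Ccal$, whose
elements have $(2,2)$ entry at least $1/(1+c_+^2)$. The set of all $z$ with
$|z|\ge|z_1|$ and $\Pcal(z)\cap\Ccal\ne\emptyset$ is therefore nonempty and
compact. Let $z_0$ be an element of largest modulus. For $t>1$, the sets
$\Pcal(tz_0)$ and $\Ccal$ are disjoint, so a plane separates them. Let
$t\downarrow1$ along a sequence for which the unit normals converge. We
obtain a plane $\mathbb P$ such that $\Pcal(z_0)$ and $\Ccal$ lie in opposite
closed half-spaces.

A common point of $\Pcal(z_0)$ and $\Ccal$ lies in $\mathbb P$. It is a convex
combination, with positive weights, of a finite set $F_1$ of points
$\pi(\xi_s(z_0))$, and also of a finite set $F_2$ of points $\pi(\zeta_c)$.
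Both sets must lie in $\mathbb P$, and they are disjoint
by~\eqref{eq:nonzero}. In particular, $\mathbb S\cap\mathbb P$ is a circle.

\emph{Step 3: two chords cross.}
If $F_1$ were contained in one arc of $(\mathbb S\cap\mathbb P)\setminus F_2$,
a line in $\mathbb P$ would strictly separate $F_1$ from $F_2$. This is
impossible because their convex hulls meet. So $|F_2|\ge2$, and two points
$\pi(\xi_s(z_0))$, $\pi(\xi_{s'}(z_0))$ lie in different arcs. We claim that
they are separated on the circle by $\pi(\zeta_c)$ and $\pi(\zeta_{c'})$ for
some adjacent $c<c'$.
\begin{itemize}
\item If $\mathbb P\ne\mathbb P_0$, then $F_2$ lies on the line
$\mathbb P\cap\mathbb P_0$, so $F_2=\{\pi(\zeta_c),\pi(\zeta_{c'})\}$ with
$c<c'$. Within $\mathbb P_0$, the set $\Ccal$ lies on one side of this line.
Hence $\Lambda_c$ misses either $(c,c')$ or the complement of $[c,c']$, and
$c,c'$ are adjacent.
\item If $\mathbb P=\mathbb P_0$, remove from the circle all the points
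$\pi(\zeta_c)$, $c\in\Lambda_c$, and take the remaining open arc that contains
$\pi(\xi_s(z_0))$. It avoids $F_2$, so it does not contain
$\pi(\xi_{s'}(z_0))$. Its endpoints correspond to adjacent $c<c'$.
\end{itemize}
This proves the claim, and so the two chords cross. Consequently, there are
nonnegative numbers $w_1,w_2$, not both zero, and $w_3,w_4$ such that, at
$z_0$,
\[
w_1\xi_s\xi_s^*+w_2\xi_{s'}\xi_{s'}^*
=w_3\zeta_c\zeta_c^\top+w_4\zeta_{c'}\zeta_{c'}^\top .
\]

\emph{Step 4: a test polynomial vanishes.}
Multiply this identity by $(1,-c)$ on the left and by $(1,-c')^\top$ on the
right. The right side becomes zero. Using~\eqref{eq:nonzero}, we get, at
$z_0$,
\[
w_1|\chi_{s,c'}|^2\,\frac{\chi_{s,c}}{\chi_{s,c'}}
+w_2|\chi_{s',c'}|^2\,\frac{\chi_{s',c}}{\chi_{s',c'}}=0 .
\]
Normalizing the two weights and clearing denominators gives
$\psi_\tau(z_0)=0$ for some $w\in[0,1]$. Exchanging $s$ and $s'$ only replaces
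$w$ by $1-w$, so $\psi_\tau$ is a test polynomial. This contradicts
$|z_0|>\varrho(K)$ and proves~\eqref{eq:edge}.

For the last assertion, let $\tau$ attain $\varrho(K)$. If $s\ne s'$ and
$c\ne c'$, choose $O$ so that~\eqref{eq:block} is a direct summand of
$(X,OYO^\top)$. Otherwise $\psi_\tau$ is a product of two modal polynomials.
It then suffices to align an eigenvector of $X$ with one of $OYO^\top$ so
that the factor with the larger root modulus appears.
\end{proof}

\begin{remark}
For finite sets, the condition $\varrho(K)<1$ concerns the polynomials
$\chi_{s,c}$ and at most $\binom{|\Lambda_p|}{2}|\Lambda_c|$ segments. Suppose
that the former are Schur. By continuity of the roots, the
segment~\eqref{eq:psi} is then Schur exactly when
$\chi_{s,c}\chi_{s',c'}/(\chi_{s,c'}\chi_{s',c})$ takes no negative real value
on the unit circle. Each segment therefore requires one scalar Nyquist plot.
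\end{remark}

\section{Conditions for Consensusability of LIMASs}\label{sec:cons}

Table~\ref{tab} lists the conditions of this section. We treat arbitrary
coupling matrices first, and then the case $A_p=\alpha A$. For a given
network, $\lambda_{p,\min}$, $\lambda_{p,\max}$, $\lambda_{c,\min}$, and
$\lambda_{c,\max}$ are the extreme eigenvalues of the reduced Laplacians. As
in~\cite{turan}, $\gamma_c=\lambda_{c,\max}/\lambda_{c,\min}$ and
$\Delta_p=\lambda_{p,\max}-\lambda_{p,\min}$.

\begin{table}[h]
\centering
\caption{Overview of the conditions. None assumes commuting Laplacians.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Result}&\textbf{Type}&\textbf{Form}&\textbf{Assumptions}\\
\hline
Theorem~\ref{thm:exact}&Necessary and sufficient for the class $\Gfr$&
Polynomial segments&None\\
Corollary~\ref{cor:lp}&Sufficient&Linear programs&None\\
Theorem~\ref{thm:suff}&Sufficient, optimal by Theorem~\ref{thm:sharp}&
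Closed form&$A_p=\alpha A$, stabilizability\\
\hline
\end{tabular}
\end{table}

\subsection{General coupling matrices}

The extremal matrices of Theorem~\ref{thm:edge} need not come from graphs
with positive weights. We first show that they can be embedded in such
graphs, several at a time.

\begin{lemma}\label{lem:graphs}
Let $\mathcal T$ be a finite nonempty set of tuples $(s,s',c,c',w)$ with
$s\le s'$ in $\Lambda_p$, $c\le c'$ in $\Lambda_c$, and $w\in[0,1]$. Assume
that every $\sqrt w$ is rational, or that $|\mathcal T|=1$. Then there is a pair in
$\Gfr$ whose reduced Laplacians have~\eqref{eq:block} as an orthogonal direct
summand for each $\tau\in\mathcal T$. In particular, for every $K$, each
$\psi_\tau$ divides the characteristic polynomial of
$M_K(\tilde\Lcal_p,\tilde\Lcal_c)$. If $w=1$ in all tuples, the two Laplacians
can be chosen to commute.
\end{lemma}

\begin{proof}
Consider a tuple with $\sqrt w=1-j/r$, where $0\le j\le r$ are integers, and
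let $m=4r$. Take $v\in\{\pm m^{-1/2}\}^m$ with zero mean. Obtain $u$ from $v$
by changing the signs of $j$ positive and $j$ negative entries. Then $u$ is a
zero-mean unit vector and $u^\top v=\sqrt w$. The off-diagonal entries of
$\Pi_m-vv^\top$ and $\Pi_m-uu^\top$ are $0$ or $-2/m$. Hence
\[
L_p^\tau=(s-s_-)\Pi_m+(s'-s)(\Pi_m-vv^\top),\qquad
L_c^\tau=(c-c_-)\Pi_m+(c'-c)(\Pi_m-uu^\top)
\]
are Laplacians. Let $N$ be the total size of these blocks, and define the
Laplacians
\[
\Lcal_p=s_-\Pi_N+\diag_{\tau}(L_p^\tau),\qquad
\Lcal_c=c_-\Pi_N+\diag_{\tau}(L_c^\tau).
\]
On zero-mean vectors that are constant on each block, they act as $s_-I$ and
$c_-I$. On zero-mean vectors supported in the block $\tau$, they act as
$s'I-(s'-s)vv^\top$ and $c'I-(c'-c)uu^\top$. So the pair belongs to $\Gfr$. Any
plane of the latter vectors that contains $u$ and $v$ is invariant. In an
orthonormal basis $(v,v^\perp)$ of this plane, the pair
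is~\eqref{eq:block}. If $w=1$ in all tuples, then $u=v$ in each block and the
Laplacians commute.

It remains to treat a single tuple with $\sqrt w=\cos\theta$ irrational,
$0<\theta<\pi/2$. Choose $\theta'\in(0,\pi/2)$ with rational cosine. As above,
construct $v$ and $u'=v\cos\theta'+v^\perp\sin\theta'$ in
$\{\pm m^{-1/2}\}^m$. Then $\sqrt m\,\|v^\perp\|_\infty\le2/\sin\theta'$, so
$u=v\cos\theta+v^\perp\sin\theta$ satisfies
\[
\sqrt m\,\|u\|_\infty\le1+|\theta-\theta'|\,(1+2/\sin\theta').
\]
The right side does not depend on $m$. Since $c>0$, we have
$(c'-c)\,m\|u\|_\infty^2\le c'$ when $\theta'$ is close enough to $\theta$.
Then $\Lcal_p=s'\Pi_m-(s'-s)vv^\top$ and $\Lcal_c=c'\Pi_m-(c'-c)uu^\top$ have
nonpositive off-diagonal entries and form the required pair.
\end{proof}

\begin{theorem}[Exact Spectral Consensusability Condition]\label{thm:exact}
Let $A$, $A_p$, and $B$ in~\eqref{eq:limas} be arbitrary, and put
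$\varrho^\star=\inf_K\varrho(K)$.
\begin{enumerate}
\item A gain achieves consensus for every pair in $\Gfr$ if and only if it
makes all test polynomials Schur. Such a gain exists if and only if
$\varrho^\star<1$.
\item Knowing the graphs does not improve the worst-case convergence factor:
\begin{equation}\label{eq:minimax}
\sup_{(\Lcal_p,\Lcal_c)\in\Gfr}\ \inf_K\
\rho\big(M_K(\tilde\Lcal_p,\tilde\Lcal_c)\big)=\varrho^\star .
\end{equation}
In particular, if $\varrho^\star>1$, the LIMAS is not consensusable for some
pair in $\Gfr$.
\end{enumerate}
For finite $\Lambda_p$ and $\Lambda_c$, statement~2) remains true if $\Gfr$ is
restricted to the pairs with $\spec\tilde\Lcal_p=\Lambda_p$ and
$\spec\tilde\Lcal_c=\Lambda_c$.
\end{theorem}

\begin{proof}
1) Sufficiency follows from Theorem~\ref{thm:edge}. For necessity, apply
Lemma~\ref{lem:graphs} to one test polynomial at a time.

2) By Theorem~\ref{thm:edge}, the left side of~\eqref{eq:minimax} is at most
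$\varrho^\star$. Fix $r<\varrho^\star$. We construct one pair on which every
gain has convergence factor larger than $r$.

Let $\mathcal N$ be the subspace of gains for which $q_s=0$ for all
$s\in\Lambda_p$. As the dimension is finite, $\mathcal N$ is already defined
by finitely many values $s_1,\dots,s_l\in\Lambda_p$, $l\ge1$. Adding an element
of $\mathcal N$ to $K$ changes no test polynomial, so it suffices to consider
$K\in\mathcal N^\perp$. The set
\[
\mathcal K=\{K\in\mathcal N^\perp:\ \rho(\chi_{s_j,c_-})\le r,\ j=1,\dots,l\}
\]
is closed. It is also bounded. Indeed, monic polynomials with bounded roots
have bounded coefficients, $c_->0$, and $K\mapsto(q_{s_1},\dots,q_{s_l})$ is
linear and injective on $\mathcal N^\perp$.

Each $K\in\mathcal K$ has $\varrho(K)>r$, so $\rho(\psi_\tau)>r$ for some test
polynomial. By continuity, $\sqrt w$ can be taken rational, and the inequality
persists in a neighborhood of $K$. Finitely many such neighborhoods cover
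$\mathcal K$. Let $\mathcal T$ consist of the corresponding tuples and of
$(s_j,s_j,c_-,c_-,1)$, $j=1,\dots,l$. Then
$\max_{\tau\in\mathcal T}\rho(\psi_\tau)>r$ for every gain, and
Lemma~\ref{lem:graphs} provides the pair. This proves~\eqref{eq:minimax}. For
finite sets, adding all tuples $(s,s,c,c,1)$ to $\mathcal T$ makes the spectra
equal to $\Lambda_p$ and $\Lambda_c$.
\end{proof}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:exact} is exact for the class $\Gfr$, in which the number of
nodes is free. For an individual pair, $\varrho^\star<1$ is sufficient but
need not be necessary, since the eigenvectors may be placed favorably. If
$\varrho^\star=1$, no common gain exists and the best convergence factors are
not bounded away from one. In this borderline case we do not decide whether
each pair has a gain of its own.
\end{remark}

Minimizing $\varrho$ is a problem in only $n$ variables, but it is in general
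not convex. The next result gives convex alternatives. For a given network,
choose the basis so that $\tilde\Lcal_p=\diag(s_i)$. Write
$\tilde\Lcal_c=[\ell_{ij}]$ and $r_i=\sum_{j\ne i}|\ell_{ij}|$.

\begin{corollary}[Numerical Sufficient Conditions]\label{cor:lp}
The gain $K$ achieves consensus if either of the following holds:
\begin{enumerate}
\item[L1.] $\|\chi_{s_i,\ell_{ii}}-z^n\|_1+r_i\|q_{s_i}\|_1<1$ for all $i$;
\item[L2.] $\|\chi_{s_i,c}-z^n\|_1<1/\sqrt2$ for all $i$ and for
$c\in\{\lambda_{c,\min},\lambda_{c,\max}\}$.
\end{enumerate}
The statement becomes false if $1/\sqrt2$ is replaced by any larger constant.
\end{corollary}

\begin{proof}
Let $|z|\ge1$. Under L1, $|\chi_{s_i,\ell_{ii}}(z)|>r_i|q_{s_i}(z)|$ for all
$i$. So $D(z)-\tilde\Lcal_cQ(z)$ is strictly diagonally dominant by columns,
hence nonsingular, and Lemma~\ref{lem:det} applies.

Under L2, let $\Lambda_p,\Lambda_c$ be the two spectra. As $\chi_{s,c}$ is
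affine in $c$, we have $|\chi_{s,c}(z)/z^n-1|<1/\sqrt2$ for all
$s\in\Lambda_p$, $c\in\Lambda_c$. Thus $\chi_{s,c}(z)/z^n$ is nonzero with
argument in $(-\pi/4,\pi/4)$. It follows that $\psi_\tau(z)/z^{2n}$ has
positive real part for every test polynomial, and Theorem~\ref{thm:edge}
applies.

For the last claim, let $n=5$, $\kappa=1/\sqrt2$, $f=z^5+\kappa z^2$, and
$g=z^5+\kappa$. Let $C_f,C_g$ be the companion matrices with last rows
$-\kappa e_3^\top$ and $-\kappa e_1^\top$. With $B=e_5$,
$K=\kappa(e_3-e_1)^\top$, and $J=\diag(1,1,1,1,-1)$, we have $C_g=C_f+BK$ and
$JBKJ=-BK$. Define $A$ and $A_p$ by $A=C_f-BK$ and $A-A_p=JC_gJ-BK$. Then
$\chi_{0,1}=\chi_{1,2}=f$ and $\chi_{0,2}=\chi_{1,1}=g$. For
$\Lambda_p=\{0,1\}$ and $\Lambda_c=\{1,2\}$, all norms in L2 therefore equal
$1/\sqrt2$. At $z=e^{\mathrm i\pi/4}$, we have $f/z^5=(1-\mathrm i)/2$ and
$g/z^5=(1+\mathrm i)/2$, so $\psi_\tau=(f^2+g^2)/2$ vanishes for
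$\tau=(0,1,1,2,1/2)$. Hence $K$ fails on the pair that
Lemma~\ref{lem:graphs} associates with this tuple.
\end{proof}

\begin{remark}
All coefficients in L1 and L2 are affine in $K$. Minimizing the largest
left-hand side is therefore an LP with $O(nN)$ variables and constraints. If
the Laplacians commute, a common eigenbasis gives $r_i=0$. Then L1 is the
strict coefficient bound on which the LP of~\cite[Cor.~1]{turan} is built.
Condition L2 uses no eigenvectors.
\end{remark}

\subsection{Proportional coupling}

We now assume $A_p=\alpha A$ with $\alpha\in\RR$, as
in~\cite[Thm.~3]{turan}. Put
\[
\alpha_{\max}=\|I-\alpha\tilde\Lcal_p\|,\qquad \bar A=\alpha_{\max}A .
\]
If $\bar A$ is Schur, then $K=0$ achieves consensus. Otherwise
$\alpha_{\max}>0$, and we define
\[
S=\frac{I-\alpha\tilde\Lcal_p}{\alpha_{\max}},\qquad
\eta=\min_{k\in\RR}\|S-k\tilde\Lcal_c\|,\qquad
\beta=1-\frac{|\alpha|\Delta_p}{\alpha_{\max}} .
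\]
For a suitable sign $\sigma\in\{-1,1\}$, the largest eigenvalue of $\sigma S$
is $1$ and the smallest is $\beta$. In particular, $\beta\in[-1,1]$.

\subsubsection{Sufficient Conditions}

The gain used below is of the minimum-energy Riccati type found
in~\cite{elia,you,turan}. The difference is that the closed loop is factored
as a whole, without splitting it into modes.

\begin{theorem}[Analytical Sufficient Condition]\label{thm:suff}
Let $A_p=\alpha A$. Suppose that $\bar A$ is not Schur and that $(\bar A,B)$
is stabilizable. Then the LIMAS is consensusable if
\begin{equation}\label{eq:eta}
\eta\,\Mcal(\bar A)<1,
\end{equation}
and in particular if
\begin{equation}\label{eq:closed}
(\gamma_c-\beta)\,\Mcal(\bar A)<\gamma_c+1 .
\end{equation}
A suitable gain is given by~\eqref{eq:gain}. For $n=1$,
condition~\eqref{eq:eta} is also necessary, for every pair of graphs.
\end{theorem}

\begin{proof}
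The closed-loop matrix is $S\otimes\bar A+\tilde\Lcal_c\otimes BK$, with
$\|S\|=1$. Choose coordinates in which $\bar A=\diag(A_u,A_s)$ and
$B=[B_u^\top\ B_s^\top]^\top$, where $A_s$ is Schur and all eigenvalues of
$A_u$ have modulus at least one. The pair $(A_u,B_u)$ is controllable. For
$K=[K_u\ \ 0]$, the closed loop is block triangular. Its diagonal blocks are
the Schur matrix $S\otimes A_s$ and
\[
M_u=S\otimes A_u+\tilde\Lcal_c\otimes B_uK_u .
\]

Let $k$ attain the minimum that defines $\eta$. Since
$|\det A_u|=\Mcal(\bar A)$, condition~\eqref{eq:eta} allows us to pick
$r\in(0,1)$ such that $\hat A=A_u/r$ and $\nu=|\det\hat A|$ satisfy
$\eta\nu\le1$. The series
\[
W=\sum_{j\ge1}\hat A^{-j}B_uB_u^\top(\hat A^{-j})^\top
\]
converges, is positive definite by controllability, and satisfies
$\hat AW\hat A^\top=W+B_uB_u^\top$. Set
\begin{equation}\label{eq:gain}
K_u=-k\,(B_u^\top W^{-1}B_u)^{-1}B_u^\top W^{-1}A_u .
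\end{equation}
After the change of coordinates $x\mapsto W^{-1/2}x$, we may assume $W=I$.
Then $B_uK_u=-kEA_u$, where $E$ is the orthogonal projector onto the span of
$B_u$. Taking determinants in $\hat A\hat A^\top=I+B_uB_u^\top$ gives
$\nu^2=1+B_u^\top B_u$. Hence $\hat A\hat A^\top=(I-E+\nu E)^2$, so that
$\hat A=(I-E+\nu E)O$ with $O$ orthogonal. Therefore
\[
M_u=r\Big[S\otimes(I-E)+\nu\,(S-k\tilde\Lcal_c)\otimes E\Big](I\otimes O).
\]
The two terms in the bracket act on complementary orthogonal subspaces. So
$\|M_u\|\le r\max\{1,\nu\eta\}=r<1$, and $K$ achieves consensus.

Next, let $k_0=(1+\beta)/(\lambda_{c,\min}+\lambda_{c,\max})\ge0$. Then
\[
-\frac{\gamma_c-\beta}{\gamma_c+1}\,I=(\beta-k_0\lambda_{c,\max})I
\ \preceq\ \sigma S-k_0\tilde\Lcal_c\ \preceq\
(1-k_0\lambda_{c,\min})I=\frac{\gamma_c-\beta}{\gamma_c+1}\,I .
\]
Thus $\eta\le(\gamma_c-\beta)/(\gamma_c+1)$, and~\eqref{eq:closed}
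implies~\eqref{eq:eta}.

Finally, for $n=1$, the closed-loop matrix $\bar AS+BK\tilde\Lcal_c$ is
symmetric. Its spectral radius equals its norm, which is at least
$|\bar A|\eta=\eta\Mcal(\bar A)$.
\end{proof}

\subsubsection{Optimality}

The quantities $\alpha_{\max}$, $\beta$, and $\gamma_c$ depend only on
$\alpha$ and on the two spectra. We show that~\eqref{eq:closed} cannot be
relaxed for any value of these data, even if commutativity is assumed.

\begin{theorem}[Optimality of the Analytical Condition]\label{thm:sharp}
Fix $\alpha$ and finite sets $\Lambda_p,\Lambda_c$ with $\alpha_{\max}>0$. Let
$n\ge1$, and let $\mu\ge1$ satisfy $(\gamma_c-\beta)\mu\ge\gamma_c+1$. Then
there are a controllable pair $(A,B)$ of order $n$ with $\Mcal(\bar A)=\mu$,
and commuting Laplacians with $\spec\tilde\Lcal_p=\Lambda_p$ and
$\spec\tilde\Lcal_c=\Lambda_c$, such that the LIMAS with $A_p=\alpha A$ is not
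consensusable.
\end{theorem}

\begin{proof}
Let $(F,B)$ be a controllable pair with
$\det(zI-F)=(z-\mu)(z-1)^{n-1}$, and set $A=\sigma F/\alpha_{\max}$. Then
$\Mcal(\bar A)=\mu$. Apply Lemma~\ref{lem:graphs} to all tuples $(s,s,c,c,1)$
with $s\in\Lambda_p$ and $c\in\Lambda_c$. The resulting Laplacians commute and
have the required spectra. Their modes include $F+c_-BK$ and
$\beta F+c_+BK$. Suppose that some $K$ makes both Schur.

Put $f(t)=\det(I+tF)=(1+\mu t)(1+t)^{n-1}$ and $g(t)=K\adj(I+tF)B$. Let
$z_1,\dots,z_n$ be the eigenvalues of $F+c_-BK$. They lie in the open unit
disk and are closed under conjugation. So, for $t\in[-1,1]$,
\[
f(t)+t\,c_-g(t)=\det\big(I+t(F+c_-BK)\big)=\prod_{j}|1+tz_j| .
\]
The product is at most $(1+t)^n$ when $t>0$, and at least $(1+t)^n$ when
$t<0$. In both cases, dividing by $t$ gives
\[
c_-g(t)\le\frac{(1+t)^n-f(t)}{t}=-(\mu-1)(1+t)^{n-1}.
\]
By continuity, the outer inequality also holds at $t=0$. Since
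$\beta F+c_+BK$ is real and Schur,
\[
0<\det(I+\beta F+c_+BK)=f(\beta)+c_+g(\beta)
\le(1+\beta)^{n-1}\big[1+\beta\mu-\gamma_c(\mu-1)\big].
\]
The bracket equals $\gamma_c+1-(\gamma_c-\beta)\mu$, which is nonpositive by
hypothesis. This is a contradiction.
\end{proof}

\subsection{Discussion of the results}

We compare~\eqref{eq:closed} with~\cite[Thm.~3]{turan}. That theorem assumes
commuting Laplacians and controllability of every pair $((1-\alpha s)A,B)$,
$s\in\spec\tilde\Lcal_p$. The latter assumption implies that $(\bar A,B)$ is
stabilizable. Let $\alpha_{\min}$ be the smallest value of $|1-\alpha s|$, and
let $2h$ be the diameter of the set of ratios $(1-\alpha s)/c$, where $s$ and
$c$ range over the two spectra. For $\bar A$ not Schur, the condition
of~\cite{turan} reads
\[
h^2\lambda_{c,\max}^2<\alpha_{\min}^2-\alpha_{\max}^2
\big(1-\Mcal(\bar A)^{-2}\big).
\]
Two of the ratios are $\sigma\alpha_{\max}/\lambda_{c,\min}$ and
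$\sigma\beta\alpha_{\max}/\lambda_{c,\max}$. So this condition implies
\begin{equation}\label{eq:old}
\Big(\frac{\gamma_c-\beta}{2}\Big)^2+1-\frac{\alpha_{\min}^2}{\alpha_{\max}^2}
<\frac1{\Mcal(\bar A)^2},
\end{equation}
and the two are equivalent when $\beta\ge0$. Since $\gamma_c+1\ge2$,
\eqref{eq:old} implies~\eqref{eq:closed}. Theorem~\ref{thm:suff} therefore
covers every such LIMAS certified by~\cite[Thm.~3]{turan}.

The gap between the two conditions is unbounded in two respects.
\begin{enumerate}
\item \emph{Sparse communication.} Inequality~\eqref{eq:old} forces
$\gamma_c<3$. In contrast, \eqref{eq:closed} can be written as
$\gamma_c(\Mcal(\bar A)-1)<1+\beta\Mcal(\bar A)$. For $\beta>-1$, it admits
arbitrarily large eigenratios as $\Mcal(\bar A)\to1$.
\item \emph{Weak physical coupling.} Let $\gamma_c=1$ and
$\beta=1-\varepsilon$ with $\varepsilon$ small. The bound on $\Mcal(\bar A)$
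in~\eqref{eq:old} behaves like $(2\varepsilon)^{-1/2}$, while the one
in~\eqref{eq:closed} is $2/\varepsilon$.
\end{enumerate}
For $\alpha=0$ we have $\beta=1$, and~\eqref{eq:closed} is the bound
of~\cite{you}.

By Theorems~\ref{thm:suff} and~\ref{thm:sharp}, the worst-case threshold for
proportional coupling is the same with or without commutativity. For a given
agent with a general $A_p$, however, commutativity can decide
consensusability, as Section~\ref{subsec:relabel} shows.

\section{Examples}\label{sec:examples}

\subsection{A star network controlled over a ring}

Take $N=4$, a star as physical graph, and a ring as communication graph, both
with unit weights. The reduced spectra are $\{1,4\}$ and $\{2,4\}$. The
Laplacians do not commute: the eigenvector $(3,-1,-1,-1)^\top$ of the simple
eigenvalue $4$ of the star is not an eigenvector of the ring. For $A_p=A/10$,
we have $\bar A=0.9A$, $\beta=2/3$, and $\gamma_c=2$. By
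Theorem~\ref{thm:suff}, the LIMAS is consensusable whenever $(\bar A,B)$ is
stabilizable and $\Mcal(\bar A)<9/4$. The left side of~\eqref{eq:old} equals
$1$. Thus, even for commuting Laplacians with these spectra,
\cite[Thm.~3]{turan} covers only the case in which $K=0$ already works.

\subsection{Relabeling can destroy consensusability}\label{subsec:relabel}

Consider the second-order agents defined by
\[
A=\begin{bmatrix}1&-1\\1&-2\end{bmatrix},\qquad
A-A_p=\begin{bmatrix}1&1\\-4&-2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
For $K=[k_1\ k_2]$,
\[
\chi_{0,c}=z^2+(1-ck_2)z-1+c(k_1+k_2),\qquad
\chi_{1,c}=z^2+(1-ck_2)z+2+c(k_2-k_1).
\]
Let $N=7$. The physical graph has the edges $\{1,2\},\{3,4\},\{5,6\}$, each of
weight $1/2$. The matrix $\Lcal_c$ is $\Pi_7$ plus the Laplacian of the edges
$\{1,3\},\{2,4\},\{6,7\}$, each of weight $1/2$. The reduced spectra are
$\{0,1\}$ and $\{1,2\}$. The vectors
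\[
(3,3,3,3,-4,-4,-4)^\top,\qquad(1,1,-1,-1,0,0,0)^\top,\qquad
(1,-1,1,-1,0,0,0)^\top
\]
are common eigenvectors, with $(s,c)=(0,1)$, $(0,2)$, and $(1,1)$,
respectively. On the zero-mean vectors supported on $\{5,6,7\}$, the pair has
the form~\eqref{eq:block} with $\tau=(0,1,1,2,1/4)$.

Suppose that some gain has convergence factor at most one. Then
$\chi_{0,2}(0)\le1$, $\chi_{1,1}(0)\le1$, and $\chi_{0,1}(-1)\ge0$, that is,
\[
k_1+k_2\le1,\qquad k_1-k_2\ge1,\qquad k_1+2k_2\ge1 .
\]
These inequalities force $K=[1\ 0]$. For this gain, with $y=z^2+z$,
\[
\chi_{0,1}=\chi_{1,2}=y,\qquad \chi_{0,2}=\chi_{1,1}=y+1,\qquad
\psi_\tau=\tfrac14y^2+\tfrac34(y+1)^2 .
\]
So $\psi_\tau$ vanishes at the two solutions $z_1,z_2$ of
$z^2+z=(-3+\mathrm i\sqrt3)/4$. They satisfy $|z_1z_2|^2=3/4$,
$|z_1+z_2|^2=1$, and $|z_1-z_2|^2=\sqrt7$. Hence
\[
(1-|z_1|^2)(1-|z_2|^2)=\frac{5-2\sqrt7}{4}<0,
\]
and one root lies outside the closed unit disk, a contradiction. The
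convergence factor is continuous in $K$ and tends to infinity with $\|K\|$.
It therefore has a minimum $\rho_0>1$.

Now multiply $A$ and $A_p$ by any $\vartheta\in(1/\rho_0,1)$. The best
convergence factor becomes $\vartheta\rho_0>1$, so this LIMAS is not
consensusable. Yet $K=[\vartheta\ 0]$ gives all four modes a spectral radius
of at most $\vartheta$. This gain thus achieves consensus for \emph{every}
commuting pair with the same spectra. One such pair is obtained by relabeling
the communication graph so that its three heavier edges coincide with the
physical ones. The interior points of the segments~\eqref{eq:psi} can
therefore not be dropped from Theorem~\ref{thm:exact}.

\section{Conclusions and Future Perspectives}\label{sec:concl}

For single-input LIMASs, the link between consensusability and simultaneous
stabilization survives without commuting Laplacians, provided that single
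modes are replaced by pairs of modes. The resulting test is exact for the
class of all graph pairs with eigenvalues in prescribed sets. We also gave
sufficient LP tests and, for proportional coupling, the optimal condition in
terms of the two spectra and the Mahler measure.

Two questions remain open. The proof of Theorem~\ref{thm:edge} uses the
scalar input in an essential way, and we do not know whether a bounded number
of modes suffices for multi-input agents. It would also be useful to identify
coupling matrices for which $\varrho$ can be minimized by convex programming.

\end{document}
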